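# A short proof of the local stability of sparse dictionary learning under noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jenatton, Gribonval and Bach showed that the $\ell_1$-regularized cost of dictionary learning has, with high probability, a local minimum near an incoherent dictionary that generates noisy sub-Gaussian sparse signals. We give a short proof of their theorem. It rests on one identity for the Lasso value, which holds whether or not the Lasso recovers the signs of the coefficients and whose remainder is quadratic in the perturbation. The rest consists of three expectations and one union bound. The proof also sharpens the conclusion: with no more samples, the local minimum can be localized down to the noise level.

## 1 Introduction

Sparse dictionary learning looks for atoms with which every observed signal has a good sparse approximation. The usual cost is non-convex, so a basic question is whether it has a local minimum near the dictionary that produced the data. For noiseless signals and an equality-constrained criterion, this was studied by Gribonval and Schnass [6], Geng, Wang and Wright [3], and Wu and Yu [10].

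Jenatton, Gribonval and Bach [7] treated the regularized cost, with over-complete dictionaries and sub-Gaussian coefficients and noise. Their proof uses more than twenty lemmas. It parametrizes the dictionaries by geodesics, replaces the cost by a smooth surrogate, and differentiates projectors and inverse Gram matrices along the geodesics. A separate concentration argument handles the signals whose signs are not recovered.

The same authors later published a revised analysis [5], which is the closest other proof we know. It covers outliers, dependent coefficients and cumulative coherence, and its noiseless sample complexity does not depend on the radius. It assumes bounded coefficients and bounded noise, so that sign recovery never fails, and it obtains uniformity through Rademacher averages and Slepian's lemma.

This paper returns to the unbounded model of [7]. Its contributions are the following.

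- We prove the theorem of [7] without geodesics, matrix derivatives, uniform sign recovery or a separate empirical residual. The only outside results used are Bernstein's inequality and the volume bound for nets.
- We remove from the radius both the term that depends on the sample size and the floor that depends on the coherence. The latter was attributed in [7] to the proof technique.
- We make explicit three restrictions that the proof in [7] uses but its statement omits. We show by examples that the statement, with its prescribed regularization, fails without them.

Several ingredients are borrowed. The dual vector we use is that of Fuchs [2]. Completing the square around a dual vector is standard in variational regularization; see Burger and Osher [1] and Grasmair, Haltmeier and Scherzer [4]. The comparison of a sphere with its center, and the three terms of the expected cost, come from [7]. Schnass [8] analyzed the K-SVD criterion by bounding the effect of exceptional signals in expectation before passing to finite samples, and we follow that order. What we add is the use of the completed square to control the Lasso value at the same scale on all signals.

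## 2 Problem statement

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $A$, the norm $\|A\|_\infty$ is the largest absolute row sum. The matrix $A_J$ consists of the columns indexed by $J$, and $A_{JJ}$ is the principal submatrix. In the proofs, $O(\cdot)$ hides universal constants only.

### 2.1 The sparse coding cost

Let $\mathcal D$ be the set of $m\times p$ matrices with unit columns. For $\lambda>0$ and signals $x^1,\dots,x^n$, with $n\ge2$, put
$$
f_x(D)=\min_{\beta\in\mathbb R^p}\ \tfrac12\|x-D\beta\|^2+\lambda\|\beta\|_1,\qquad F_n(D)=\frac1n\sum_{i=1}^n f_{x^i}(D).
$$
These functions are continuous, since the minimum can be restricted to the compact set $\lambda\|\beta\|_1\le\frac12\|x\|^2$.

### 2.2 Coherence

The coherence of a dictionary is the largest absolute inner product of two distinct columns. Suppose that $D\in\mathcal D$ has coherence at most $\mu$, that $|J|=k$, and that $k\mu\le1/3$. Then $\Theta=(D_J^\top D_J)^{-1}$ exists, and
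$$
\|\Theta\|\le\|\Theta\|_\infty\le\frac1{1-k\mu}\le\frac32,\qquad \max_{i,j}|(\Theta-I)_{ij}|\le\frac32\mu. \tag{1}
$$
The first bounds follow from symmetry and the Neumann series. The last follows from $\Theta-I=\Theta(I-D_J^\top D_J)$.

We fix a reference dictionary $D_0\in\mathcal D$ with coherence $\mu_0$, and write $N=\|D_0\|\ge1$.

### 2.3 Probabilistic model of the signals

A variable $X$ is sub-Gaussian with parameter $v$ if $\mathbb Ee^{yX}\le e^{v^2y^2/2}$ for all real $y$. It is then centered, with variance at most $v^2$. Integrating the definition over $y\sim\mathcal N(0,1/(2v^2))$ gives
$$
\mathbb E\,e^{X^2/(4v^2)}\le\sqrt2. \tag{2}
$$

As in [7], the signals are independent copies of $x=D_0\alpha+\varepsilon$, built from three independent draws.

1. **Support.** The set $J$ has size $k\ge1$, with $\Pr(j\in J)=\frac kp$ and $\Pr(i,j\in J)=\frac{k(k-1)}{p(p-1)}$ for $i\ne j$.
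2. **Coefficients.** The vector $\alpha$ vanishes outside $J$. Its entries on $J$ are i.i.d. copies of a variable $\xi$ that is sub-Gaussian with parameter $\sigma_\alpha$ and satisfies $|\xi|\ge\underline\alpha>0$.
3. **Noise.** The entries of $\varepsilon$ are i.i.d. and sub-Gaussian with parameter $\sigma$.

We set
$$
q=\frac{\mathbb E\xi^2}{\sigma_\alpha^2}\le1,\qquad Q=\frac{\mathbb E\xi^2}{\sigma_\alpha\,\mathbb E|\xi|},\qquad \nu=\mathbb E\operatorname{sign}(\xi).
$$
For a symmetric law, $\nu=0$.

## 3 Main results

**Theorem 1 (Local minimum at a prescribed radius).** *For each $\eta\in(0,1)$ there is $c\in(0,1/4]$ with the following property. Let $k\le(1-\eta)p$, let $t,\gamma>0$, and set $\lambda=\gamma\sigma_\alpha t$. Assume:*

- **(Regularization)** $\ c\gamma^2\ge\log(p/q)$ *and* $\lambda\le\frac49\underline\alpha$;
- **(Coherence)** $\ \gamma Nk(\mu_0+t)\le cQ$;
- **(Signs)** $\ \nu^2\gamma^2Nkt\le cq$;
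- **(Noise)** $\ \sigma\sqrt m\le\sigma_\alpha t$;
- **(Sample complexity)** $\ \dfrac{\log n}{n}\le\dfrac{c\,q^2}{mp^3\gamma^4}$.

*Then, with probability at least $1-n^{-mp}$, the function $F_n$ has a local minimum on $\mathcal D$ at Frobenius distance less than $t$ from $D_0$.*

Only the noise bounds $t$ from below, and the sample size does not depend on $t$. The next statement recovers the detailed form of the main theorem of [7], which is Theorem 3 there. We read $1/0$ as $+\infty$.

**Corollary 1 (Jenatton, Gribonval and Bach).** *There are $c_1,C_1>0$, depending only on $\eta$, such that the following holds for any $C>0$. Define*
$$
\tau=\min\Big\{\frac{\underline\alpha}{\sigma_\alpha},\frac Q{Nk}\Big\},\qquad
\gamma_*=\min\Big\{\sqrt{\tfrac12\log n},\frac{c_1Q}{Nk\mu_0}\Big\},\qquad
t_{\max}=c_1\min\Big\{\frac{\tau}{\gamma_*},\frac{q}{\nu^2\gamma_*^2Nk}\Big\},
$$
$$
t_*=\max\Big\{\frac{Cp}q\Big(\gamma_*^3e^{-\gamma_*^2}+\gamma_*\sqrt{\frac{mp\log n}n}\Big),\ \frac{\sigma\sqrt m}{\sigma_\alpha}\Big\}.
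$$
*Suppose that $k\le(1-\eta)p$, that $\sigma\sqrt m/\sigma_\alpha\le t_{\max}$, and that*

- **(Coherence)** $\ Nk\mu_0\le c_1Q/\sqrt{\log(p/(q\tau))}$;
- **(Sample complexity)** $\ \log n/n\le c_1q^2\tau^2/(mp^3\gamma_*^4)$.

*Take $\lambda=C_1\gamma_*\sigma_\alpha\min\{t_*,t_{\max}\}$. Then, with probability greater than $1-(mpn/9)^{-mp/2}-e^{-4\sqrt n}$, the function $F_n$ has a local minimum on $\mathcal D$ at distance less than $t_*$ from $D_0$.*

**Relation to the printed statement:** Up to constants, the two labelled conditions, the radius and the probability are those of [7]. The quantities $\eta$ and $t_{\max}$ do not appear in the statement there. They record three restrictions used in its proof.

1. The factor $1-\mathcal K^2$ of [7, Theorem 5] is treated as a positive constant, and $\mathcal K^2\ge k/p$. So $k/p$ must stay away from $1$. This is automatic for over-complete dictionaries, since a singular Gram matrix forces $p\mu_0\ge1$ and hence $k/p\le k\mu_0$.
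2. The proof requires $\lambda\le\frac49\underline\alpha$ and, in its notation, $t\le a_1/(2a_2)$. These amount to $t=O(\tau/\gamma_*)$, which bounds the noise.
3. The expectation is computed as if the signs were centered, that is, as if $\nu=0$. We allow $\nu\neq0$ through the second term of $t_{\max}$.

In the range covered by that proof, the cap at $t_{\max}$ is therefore inactive up to constants, and $\lambda$ is proportional to $\gamma_*\sigma_\alpha t_*$ as in [7]. Appendix E shows that, with this $\lambda$, none of the three restrictions can simply be deleted.

**The simplified and orthogonal statements:** In [7, Theorem 1], the law of $\xi$ is absorbed in the constants and $\gamma_0=1/(Nk\mu_0)$. The hypotheses include $\gamma_0=\Omega(\sqrt{\log p})$ and $\log n/n=O(\mu_0^2/(mp^3\gamma_0^2))$, and the radius is
$$
O\Big(\max\Big\{p\gamma_0\Big[e^{-\gamma_0^2/2}+\sqrt{mp\log n/n}\Big],\ \sigma\sqrt m/\sigma_\alpha\Big\}\Big).
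$$
Take $\gamma^2=\log(p/q)/c$ in Theorem 1. Since $\mu_0\le1/\gamma_0$, these hypotheses give our conditions on $\mu_0$ and $n$. Under the restrictions above, we obtain this radius with its first entry replaced by any positive number. The same choice of $\gamma$, with $\mu_0=0$ and $p=m$, gives the orthogonal case [7, Theorem 2].

These two statements leave $\lambda$ unspecified. Read literally, they also hold outside the restrictions, for a trivial reason: $F_n$ is constant once $\lambda\ge\max_i\|x^i\|$.

## 4 Architecture of the proof of Theorem 1

Dividing the signals and $\lambda$ by $\sigma_\alpha$, we may assume $\sigma_\alpha=1$. The constant $c$ is taken small enough in terms of $\eta$. Put
$$
\mathcal S=\{D\in\mathcal D:\|D-D_0\|_F=t\},\qquad \mathcal E=q\,\frac kp\,t^2 .
$$

**An identity for one signal:** We regard a signal as sparse in the candidate dictionary $D$, and put the dictionary error into the noise.

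**Proposition 1.** *Let $D\in\mathcal D$ have coherence at most $\mu$, with $k\mu\le1/3$. Let $x=D\alpha+w$, where $\alpha$ has support $J$ of size $k$ and $|\alpha_j|\ge\frac94\lambda$ on $J$. Let $P$ be the orthogonal projector onto the range of $D_J$, and set $s=\operatorname{sign}(\alpha_J)$ and $u=\lambda D_J\Theta s$. Then*
$$
f_x(D)=\lambda\|\alpha\|_1+\langle u,w\rangle-\tfrac12\|u\|^2+R,\qquad 0\le R\le\tfrac12\|w\|^2. \tag{3}
$$
*If $\|w\|\le\lambda/2$, then $R=\frac12\|(I-P)w\|^2$. For any $w$, every minimizer $\hat\beta$ satisfies $\|x-D\hat\beta-u\|\le\|w\|$.*

The term $\lambda\|\alpha\|_1$ is of order $t$, but it does not depend on $D$. It therefore cancels in $f_x(D)-f_x(D_0)$ for every signal, and what remains is of order $t^2$. In [7], each unrecovered signal is charged its whole cost, including $\lambda\|\alpha\|_1$. That charge is the source of the floor on the radius.

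**Growth in expectation:** The remainder $R$ supplies the growth, and the other two terms of (3) contribute little on average. The event $\|w\|\le\lambda/2$ is used only here, for one dictionary at a time.

**Proposition 2.** *Under the assumptions of Theorem 1, $\mathbb E[f_x(D)-f_x(D_0)]\ge\frac\eta4\mathcal E$ for all $D\in\mathcal S$.*

**Passage to the sample:** By (3), the fluctuations are also of order $t^2$. A net argument can thus be applied directly to $F_n$, and $t$ cancels from the sample size.

**Proposition 3.** *Under the assumptions of Theorem 1, with probability at least $1-n^{-mp}$, we have $F_n(D)-F_n(D_0)\ge\frac\eta8\mathcal E$ for all $D\in\mathcal S$.*

**End of the proof:** The function $F_n$ attains its minimum on the compact set $\{D\in\mathcal D:\|D-D_0\|_F\le t\}$. On the event of Proposition 3, a minimizer cannot lie on $\mathcal S$. It is therefore a local minimum on $\mathcal D$. $\square$

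## 5 Conclusion

The local stability theorem of [7] follows from a completed square, three expectations and a union bound. Because the remainder is quadratic on all signals, unbounded coefficients place no limit on the resolution. We have not treated the extensions of [5], and we do not claim that the sample complexity is optimal.

## Appendix A. Proof of Proposition 1

We have $D_J^\top u=\lambda s$. By (1), $\|D_{J^c}^\top u\|_\infty\le\frac32k\mu\lambda\le\lambda/2$. Hence
$$
g(\beta):=\lambda\|\beta\|_1-\langle u,D\beta\rangle\ \ge\ \tfrac\lambda2\|\beta_{J^c}\|_1 .
$$
Moreover, $g(\beta)=0$ if $\beta$ is supported in $J$ and $\|\beta-\alpha\|_\infty\le\frac94\lambda$, because then $s_j\beta_j\ge0$ on $J$.

Completing the square gives
$$
\tfrac12\|x-D\beta\|^2+\lambda\|\beta\|_1=\langle u,x\rangle-\tfrac12\|u\|^2+\Big[\tfrac12\|x-D\beta-u\|^2+g(\beta)\Big].
$$
Since $\langle u,x\rangle=\lambda\|\alpha\|_1+\langle u,w\rangle$, the identity in (3) holds with $R\ge0$ equal to the minimum of the bracket.

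Take $\beta$ supported in $J$, with $\beta_J=\alpha_J-\lambda\Theta s$. Then $\|\beta-\alpha\|_\infty\le\frac32\lambda$ and $x-D\beta-u=w$. So $R\le\frac12\|w\|^2$. Since $g\ge0$, this also gives the claim about $\hat\beta$.

Now suppose $\|w\|\le\lambda/2$. Add $\Theta D_J^\top w$ to the previous $\beta_J$. Each entry moves by at most $\frac34\lambda$, so $g$ still vanishes, and $x-D\beta-u=(I-P)w$. Thus $R\le\frac12\|(I-P)w\|^2$. Conversely, for every $\beta$,
$$
\tfrac12\|x-D\beta-u\|^2\ge\tfrac12\|(I-P)(w-D_{J^c}\beta_{J^c})\|^2\ge\tfrac12\|(I-P)w\|^2-\|w\|\,\|\beta_{J^c}\|_1,
$$
and $g(\beta)$ compensates for the last term. $\square$

## Appendix B. Proof of Proposition 2

Fix $D\in\mathcal S$, and set
$$
\Delta=D-D_0,\qquad w=\varepsilon-\Delta\alpha,\qquad \mu=\mu_0+2t,\qquad b=\mathbb E|\xi|=q/Q .
$$
Then $x=D\alpha+w$ and $\lambda\le\underline\alpha\le b$. Both $D$ and $D_0$ have coherence at most $\mu$.

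### B.1 Consequences of the assumptions

Given $J$, the coordinate $w_l$ is sub-Gaussian with squared parameter $v_l^2=t^2/m+\sum_j\Delta_{lj}^2$, by (Noise). The same is true of $\varepsilon_l$. Since $\sum_lv_l^2=2t^2$, the quantity $\|w\|^2/(8t^2)$ is a convex combination of the $w_l^2/(4v_l^2)$. Convexity and (2) give
$$
\mathbb E\,e^{\|w\|^2/(8t^2)}\le\sqrt2,\qquad \mathbb E\,e^{\|\varepsilon\|^2/(8t^2)}\le\sqrt2 . \tag{4}
$$

Let $Y\ge0$ satisfy $\mathbb Ee^Y\le\sqrt2$. Using $Y\le e^{Y/2}$, then (Regularization) and $q/p\le1/2$, we get
$$
\mathbb E\big[Y\,1_{Y>\gamma^2/32}\big]\le\sqrt2\,e^{-\gamma^2/64}\le\sqrt2\,(q/p)^{1/(64c)}=O(c)\,q/p. \tag{5}
$$
With $Y=\xi^2/4$, this yields $q\le\gamma b+\mathbb E[\xi^21_{|\xi|>\gamma}]\le\gamma b+q/2$, so $Q\le2\gamma$. By (Coherence), $Nk\mu\le2cQ/\gamma$. Therefore
$$
Nk\mu\le4c,\qquad \lambda b\,Nk\mu\le2cqt. \tag{6}
$$
In particular, $t\le2c$ and $\|D\|\le2N$, and Proposition 1 applies to $D$ and to $D_0$. We mark the quantities attached to $D_0$ with a subscript $0$. Since $w_0=\varepsilon$ and $\mathbb E\langle u_0,\varepsilon\rangle=0$,
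$$
\mathbb E[f_x(D)-f_x(D_0)]=\mathbb E[R-R_0]+\mathbb E\langle u,w\rangle-\tfrac12\mathbb E\big[\|u\|^2-\|u_0\|^2\big]. \tag{7}
$$

### B.2 The three expectations

Two distinct indices both lie in $J$ with probability at most $k^2/p^2$. So, for any fixed $p\times p$ matrix $A$,
$$
\mathbb E\sum_{i\ne j\in J}|A_{ij}|\le\frac{k^2}p\|A\|_F,\qquad
\mathbb E\|A_{JJ}\|_F^2\le\frac kp\sum_jA_{jj}^2+\frac{k^2}{p^2}\|A\|_F^2 . \tag{8}
$$
Let $K=D^\top\Delta$. The columns of $D$ and $D_0$ have unit norm, so $K_{jj}=\frac12\|\Delta_j\|^2$ and $\operatorname{tr}K=t^2/2$. Also $\|K\|_F\le\|D\|t$.

**First term.** By Proposition 1,
$$
\big|R-\tfrac12\|(I-P)w\|^2\big|\le\tfrac12\|w\|^2\,1_{\|w\|>\lambda/2}.
$$
By (4) and (5), the right side has expectation $O(c)\mathcal E$. The same holds for $R_0$. The projectors $P$ and $P_0$ have equal rank, so the contributions of the noise cancel:
$$
\mathbb E[R-R_0]=\frac q2\,\mathbb E\|(I-P)\Delta_J\|_F^2+O(c)\mathcal E=\frac{\mathcal E}2-\frac q2\,\mathbb E\|P\Delta_J\|_F^2+O(c)\mathcal E .
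$$
Now $\|P\Delta_J\|_F^2=\operatorname{tr}(K_{JJ}^\top\Theta K_{JJ})$, and $\|D\|^2\le\|D^\top D\|_\infty\le1+p\mu$. By (1), (8) and (6),
$$
\mathbb E\|P\Delta_J\|_F^2\le\frac kp\,t^2\cdot\frac{t^2/4+k/p+k\mu}{1-k\mu}\le\frac kp\,t^2\,\big(1-\eta+O(c)\big).
$$
Hence $\mathbb E[R-R_0]\ge(\eta/2-O(c))\mathcal E$.

**Second term.** The coefficients are independent and centered, so $\mathbb E[\alpha_Js^\top\mid J]=bI$. This gives $\mathbb E[\langle u,w\rangle\mid J]=-\lambda b\operatorname{tr}(\Theta K_{JJ})$. Separate the diagonal from the off-diagonal entries. By (1) and (8), then $t\le\mu$ and (6),
$$
|\mathbb E\langle u,w\rangle|\le\frac32\lambda b\Big(\frac kp\cdot\frac{t^2}2+\mu\,\frac{k^2}p\cdot2Nt\Big)=O(c)\mathcal E .
$$

**Third term.** The matrix $H=D^\top D-D_0^\top D_0=D^\top\Delta+\Delta^\top D_0$ has zero diagonal, and $\|H\|_F\le3Nt$. We have $\|u\|^2=\lambda^2s^\top\Theta s$ and $\Theta-\Theta_0=-\Theta H_{JJ}\Theta_0$. Therefore
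$$
\mathbb E\big[\|u\|^2-\|u_0\|^2\mid J\big]=-\lambda^2\operatorname{tr}(H_{JJ}\Theta_0\Sigma\Theta),\qquad \Sigma=\mathbb E[ss^\top\mid J]=(1-\nu^2)I+\nu^2\mathbf 1\mathbf 1^\top .
$$
By (1), the entries of $\Theta_0\Theta-I=\Theta_0(\Theta-I)+(\Theta_0-I)$ are at most $4\mu$ in absolute value. Those of $\Theta_0\mathbf 1\mathbf 1^\top\Theta$ are at most $9/4$. By (8),
$$
\big|\mathbb E[\|u\|^2-\|u_0\|^2]\big|\le4\lambda^2(\mu+\nu^2)\,\frac{k^2}p\cdot3Nt=O(c)\mathcal E .
$$
The last step uses $\lambda\le b$ and (6) for the part in $\mu$, and (Signs) for the part in $\nu^2$.

Thus (7) is at least $(\eta/2-O(c))\mathcal E\ge\eta\mathcal E/4$. $\square$

## Appendix C. Proof of Proposition 3

We use two standard facts [9, Sections 2.7, 2.8 and 4.2].

- **Bernstein's inequality.** There is a universal $c_B>0$ such that, if $Z_1,\dots,Z_n$ are i.i.d. with $\mathbb Ee^{|Z_1|/L}\le2$, then $\Pr\big(\frac1n\sum_iZ_i\le\mathbb EZ_1-yL\big)\le2e^{-c_Bny^2}$ for $0\le y\le1$.
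- **Volume bound.** Any subset of a Euclidean ball of radius $t$ in $\mathbb R^d$ contains a $\delta$-net of itself with at most $(1+2t/\delta)^d$ points.

Choose a $tn^{-4}$-net of $\mathcal S$ for the Frobenius norm, with at most $n^{6mp}$ points. Note that $t\le1\le\gamma$.

**On the net.** Fix $D\in\mathcal S$, and let $Z=f_x(D)-f_x(D_0)$. By (1), $\|u\|^2$ and $\|u_0\|^2$ are at most $\frac32k\lambda^2$. So (3) gives
$$
|Z|\le3k\lambda^2+\|w\|^2+\|\varepsilon\|^2 .
$$
By (4) and the Cauchy–Schwarz inequality, $\mathbb Ee^{|Z|/L}\le2$ for $L=16k\lambda^2$. Apply Bernstein's inequality with
$$
y=\frac{\eta\mathcal E}{16L}=\frac{\eta q}{256\,p\gamma^2}.
$$
By (Sample complexity), $c_Bny^2\ge9mp\log n$. Proposition 2 and a union bound show that, except with probability $2n^{-3mp}\le\frac12n^{-mp}$,
$$
F_n(D')-F_n(D_0)\ge\tfrac{3}{16}\eta\mathcal E\quad\text{for every }D'\text{ in the net.} \tag{9}
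$$

**Off the net.** Let $M=\|\alpha\|_1+\|\varepsilon\|/t$. We have $\mathbb Ee^{|\xi|}\le2e^{1/2}$ and $\|\varepsilon\|/t\le2+\|\varepsilon\|^2/(8t^2)$, so (4) gives $\mathbb Ee^M\le e^{5k}$. Hence all $n$ signals satisfy $M\le n$, except with probability $ne^{5k-n}$. This is at most $\frac12n^{-mp}$ by (Sample complexity).

Consider such a signal, any $D\in\mathcal S$, and a minimizer $\hat\beta$ for $f_x(D)$. Then $\|w\|\le tM\le tn$. Proposition 1, and a comparison of the costs of $\hat\beta$ and $\alpha$, give
$$
\|x-D\hat\beta\|\le\|u\|+\|w\|\le2tn,\qquad \|\hat\beta\|_1\le\|\alpha\|_1+\frac{\|w\|^2}{2\lambda}\le n^2 .
$$
Let $D'$ be a net point nearest to $D$, so that $\|(D-D')\hat\beta\|\le t/n^2$. Using $\hat\beta$ as a candidate for $D'$, we obtain
$$
f_x(D')-f_x(D)\le\frac{2t^2}n+\frac{t^2}{2n^4}\le\frac{\eta\mathcal E}{16},
$$
again by (Sample complexity). Averaging over the signals and combining with (9) proves the proposition. $\square$

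## Appendix D. Proof of Corollary 1

Let $c$ be the constant of Theorem 1, and take
$$
c_1=c^3,\qquad C_1=c^{-1/2},\qquad \gamma=C_1\gamma_*,\qquad t=\min\{t_*,t_{\max}\}.
$$
Note that $\tau\le1$.

We first check that $c\gamma^2=\gamma_*^2\ge\log(p/q)$. If $\gamma_*^2=\frac12\log n$, this holds because the sample condition gives $n\ge p^2/q^2$. Otherwise it follows from the coherence condition.

The definitions of $\gamma_*$ and $t_{\max}$ give
$$
\lambda\le c^{5/2}\underline\alpha,\qquad \gamma Nk(\mu_0+t)\le2c^{5/2}Q,\qquad \nu^2\gamma^2Nkt\le c^2q .
$$
The condition (Noise) holds by assumption, and (Sample complexity) holds because $c_1/\gamma_*^4=c/\gamma^4$. So Theorem 1 applies. Finally, $t\le t_*$, and $n\ge mp$ gives $n^{-mp}\le(mpn/9)^{-mp/2}$. $\square$

## Appendix E. The three restrictions cannot be deleted

This appendix is not needed for the proofs above.

Take $m=p\ge2$ and $D_0=I$. Let $\xi$ take two values, and let the noise entries be $\pm\sigma$ with equal probability. Fix any constant $C_1>0$ and any $0<\lambda\le\frac49\underline\alpha$. Let $n\to\infty$, and choose $\sigma$ so that $\lambda=C_1\gamma_*\sigma\sqrt m$, where $\gamma_*^2=\frac12\log n$. For large $n$, the two labelled conditions of Corollary 1 hold, $t_*=\sigma\sqrt m/\sigma_\alpha\to0$, and $\lambda=C_1\gamma_*\sigma_\alpha t_*$.

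On a fixed neighborhood of $I$, and for large $n$, Proposition 1 applies to every signal with $\|w\|\le\lambda/2$. For each of the finitely many values of $\alpha$, the cost is therefore a smooth function of $(D,\varepsilon)$. It follows that $F_n$ converges there in probability, in the $C^2$ norm, to
$$
\Phi(D)=\text{const}+\mathbb E\Big[\tfrac12\mathbb E\xi^2\,\|(I-P)\Delta_J\|_F^2-\lambda\,\mathbb E|\xi|\operatorname{tr}(\Theta K_{JJ})-\tfrac12\lambda^2s^\top\Theta s\Big].
$$
If $F_n$ had a local minimum within $t_*$ of $I$ with probability tending to one, then $\Phi$ would have zero gradient and a positive semidefinite Hessian at $I$ on $\mathcal D$. We test this along two curves.

**Rotation.** Let $D$ be the rotation by an angle $\theta$ in the first two coordinates. Then $\Theta=I$, $\operatorname{tr}K=2(1-\cos\theta)$, and $K_{12}^2=K_{21}^2=\sin^2\theta$. Hence
$$
\Phi(D)-\Phi(I)=\frac kp\Big(\frac{p-k}{p-1}\,\mathbb E\xi^2-\lambda\,\mathbb E|\xi|\Big)\theta^2+o(\theta^2).
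$$
For $k=p$ the coefficient is negative, however small $\lambda$ is. So a restriction on $k/p$ is needed. The coefficient is also negative for $p=4$, $k=3$, $\xi=\pm1$ and $\lambda=4/9$. So a bound on the noise is needed.

**Shear.** Replace the first column of $I$ by $e_1\cos\theta+e_2\sin\theta$. Then
$$
\Phi(D)-\Phi(I)=\lambda^2\nu^2\,\frac{k(k-1)}{p(p-1)}\,\theta+o(\theta).
$$
If $k\ge2$ and $\nu\ne0$, the gradient does not vanish, however small $\lambda$ is. So the second term of $t_{\max}$ cannot be omitted when the signs are unbalanced.
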